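\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\sM}{\mathsf M}
\newcommand{\fm}{\mathfrak m}
\newcommand{\MSE}{\mathrm{MSE}}

\begin{document}

\begin{center}
{\Large\bf Long-Time Accuracy of Particle Filters for L\'evy-driven Stochastic Differential Equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine when a particle filter for a L\'evy-driven stochastic differential equation (SDE) can be run indefinitely. The signal is an elliptic SDE in $\R^d$, not assumed ergodic, observed in Gaussian noise of arbitrary variance. The standard particle filter converges uniformly in time if and only if the large jumps have a finite first moment. Without that moment, every filter that moves its particles by the signal dynamics loses the signal, and this includes the multilevel particle filter. Up to logarithms, the time-uniform mean square error (MSE) with $N$ particles is $\mathcal O(N^{-1})$ for exponential tails and has the sharp order $N^{-\alpha/(\alpha+d)}$ for tails of index $\alpha>1$. For $\alpha<1$ the lifetime of the filter is $e^{\Theta(N)}$. The $p$th moment of the tracking error stays bounded if and only if the jumps have $p+1$ moments.
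\end{abstract}

\section{Introduction}

L\'evy-driven SDEs model quantities that move by jumps, such as asset prices. When the solution is seen only through noisy observations, its conditional law is usually approximated by a particle filter. Jasra, Law and Osei \cite{JLO} developed standard and multilevel particle filters for this problem, building on \cite{DH,JKLZ}. They bound the cost of reaching a given MSE at a fixed time $n$, with a constant that depends on $n$. Among the difficulties they name is that of controlling the jumps so that the filter does not blow up over time, and their experiments use jumps of bounded size. This leads to the question studied here: for which L\'evy measures does a filter with a fixed number of particles remain accurate for ever, and how accurate is it?

The exact filter is no obstacle. Whatever the large jumps are, it stays within a bounded mean square distance of the signal, and it forgets its initial condition (Lemma \ref{lem:forget}). The particles behave differently. After a rare jump of size $r$ they are left behind, and they need a time roughly proportional to $r$ to catch up. We show that the balance between the frequency of such jumps and the length of the pursuit decides the long-time behaviour of the algorithm.

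The classical time-uniform bounds \cite{DG} assume strong mixing of the signal, which fails even for a random walk. Under weaker assumptions, \cite{Wh,DMO} control the asymptotic variance, and \cite{vH} proves convergence of time averages for ergodic signals, without a rate. The closest results for non-ergodic signals are \cite{OR}, which uses a specially designed filter, and \cite{HC}. Both require sufficiently accurate observations. The recent estimates of \cite{CDM,Lyap} concern Feynman--Kac models under Lyapunov conditions, rather than filters driven by data. On the negative side, \cite{CDM} shows divergence for unstable linear dynamics, and \cite{Ge} shows that large errors eventually occur along almost every run, which is compatible with a small MSE at every time. We know of no earlier necessary and sufficient condition on the noise, and no earlier sharp time-uniform exponent, for a non-ergodic signal.

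Several ingredients of the proofs have predecessors. The two-copy inequality for forgetting comes from \cite{KV,DGLM}. The observation that Bayes' rule does not amplify errors on average goes back at least to \cite{BK}. Our one-step error is that of a smoothed empirical measure, as in \cite{GGNP}. Splitting off absolutely continuous jumps is standard in coupling theory \cite{SW}, and the integral in our lower bound is of the type introduced in \cite{Er}.

Section \ref{sec:model} describes the SDE and its discretization. Section \ref{sec:pf} presents the filters and the theorems, and Section \ref{sec:ex} applies them to examples. The proofs are in the appendix.

\section{L\'evy-driven SDEs and their Approximation}\label{sec:model}

\subsection{The Signal}

Let $X$ be a L\'evy process in $\R^d$ with triplet $(\nu,\Sigma,b)$, where only jumps with $|z|\le1$ are compensated. The other jumps are called \emph{large}. The signal solves
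\[
dY_t=a(Y_{t-})\,dX_t,\qquad Y_0=y_0 .
\]
We write $P_t$ for its semigroup and $Q=P_1$. The following is assumed throughout.

\begin{assumption}\label{ass}
\begin{itemize}
\item[\rm(i)] The map $a:\R^d\to\R^{d\times d}$ is Lipschitz, its values are invertible, and $|a|,|a^{-1}|\le\Lambda$.
\item[\rm(ii)] For some $c_0>0$, $r_0\in(0,1]$ and $\phi\in(0,2)$, we have $\nu(dz)\ge c_0|z|^{-d-\phi}\one_{\{|z|\le r_0\}}dz$.
\end{itemize}
\end{assumption}

Item (ii) says that $\nu$ dominates a truncated stable measure, which is the example used in \cite{JLO}. The triplet is otherwise arbitrary, and $Q$ need not have a bounded density. Put $\sM_p=\int_{|z|>1}|z|^p\nu(dz)$. Rates will be given under either of two tail conditions.
\begin{itemize}
\item[(E)] $\int_{|z|>1}e^{\theta|z|}\nu(dz)<\infty$ for some $\theta>0$.
\item[(T$_\alpha$)] Outside some ball, $\nu$ has a density lying between two positive multiples of $|z|^{-d-\alpha}$.
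\end{itemize}

\subsection{Numerical Approximation}

We use the scheme of \cite{DH,JLO}. Let $1\ge\delta_l\downarrow0$ and $h_l=1/\nu(|z|\ge\delta_l)<\infty$. Jumps smaller than $\delta_l$ are dropped together with their compensator. The Euler scheme $Y^l$ is run on the grid of remaining jump times, refined to mesh at most $h_l$. Its kernel over unit time is $Q^l$, and $Q^\infty=Q$.

Fix $q\in(0,2]$ with $\sM_q<\infty$, when there is one, and set
\[
e_l=\sup_x\E\big[|Y^l_1-Y_1|^q\wedge1\big],
\]
where both processes start at $x$ and are driven by $X$. If $\sM_2<\infty$, then \cite[Theorem 2]{DH} gives
\[
\E|Y^l_1-Y_1|^2\le C\Big(\int_{|z|<\delta_l}|z|^2\nu(dz)+h_l(1+|\log h_l|)\Big),
\]
uniformly in $x$ because $a$ is bounded. For general $\nu$, apply this after deleting the jumps above a high threshold. It follows that $Y_1^l-Y_1\to0$ in probability, uniformly in $x$, so $e_l\to0$.

\section{Particle Filters for L\'evy-driven SDEs}\label{sec:pf}

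\subsection{Filtering}

The observations are $Z_k=Y_k+\sigma W_k$, $k\ge1$. Here $\sigma>0$ is arbitrary and the $W_k$ are independent standard Gaussian vectors, independent of $X$. Let $g$ be the density of $\sigma W_1$, and let $\Psi_z(\eta)(dy)\propto g(z-y)\eta(dy)$. The predictor and the filter are
\[
\eta_k=\pi_{k-1}Q,\qquad \pi_k=\Psi_{Z_k}(\eta_k),\qquad \pi_0=\delta_{y_0}.
\]
Let $\mathcal A$ be the set of $1$-Lipschitz functions bounded by $1$. The error of an approximation $\hat\pi$ at time $n$ is
\[
\MSE_n(\hat\pi)=\sup_{f\in\mathcal A}\E|\hat\pi_n(f)-\pi_n(f)|^2 .
\]
The expectation is over both the algorithm and the observations.

\subsection{Standard and Multilevel Particle Filters}

The \emph{standard particle filter} with $N$ particles at level $l\le\infty$ starts from $\pi^N_0=\delta_{y_0}$. At time $k$ it draws $\xi^1_k,\dots,\xi^N_k$ independently from $\pi^N_{k-1}Q^l$ and sets
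\[
\eta^N_k=\frac1N\sum_{i=1}^N\delta_{\xi^i_k},\qquad \pi^N_k=\Psi_{Z_k}(\eta^N_k).
\]

Our lower bounds hold for a wider class. A \emph{forward system} consists of $N$ particles started at $y_0$. At time $k$, particle $i$ selects a parent among the previous particles, by any randomized rule based on $Z_1,\dots,Z_k$ and the past of the algorithm. It then moves by $Q^{l(i)}$, using fresh randomness. The levels $l(i)$ are fixed, and different particles may be coupled in any way. The output $\hat\pi_k$ is any signed measure on the current particles, computed from the same information and the new positions, whose total variation is bounded by a constant $\bar w$.

The standard filter is a forward system, with or without adaptive resampling. So is the multilevel particle filter of \cite{JLO}, with $N=N_0+2\sum_{l=1}^LN_l$ and $\bar w=2L+1$. We write
\[
d_k=\min_i|\xi^i_k-Y_k|.
\]

\subsection{Theoretical Results}

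\begin{theorem}\label{thm:main}
\begin{itemize}
\item[\rm(a)] If $\sM_1<\infty$, then $\sup_n\MSE_n(\pi^N)\to0$ as $\min(N,l)\to\infty$.
\item[\rm(b)] If $\sM_1=\infty$, then for every forward system and every $R<\infty$,
\[
\lim_{n\to\infty}\frac1n\sum_{k=1}^n\bP(d_k\le R)=0,\qquad
\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\MSE_k(\hat\pi)\ge\frac12 .
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:rate}
Assume either {\rm(E)}, and put $\gamma=1$, or {\rm(T$_\alpha$)} with $\alpha>1$, and put $\gamma=\alpha/(\alpha+d)$. There are $C,N_0,l_0$ such that, for $N\ge N_0$ and $l\ge l_0$,
\[
\sup_{n\ge1}\MSE_n(\pi^N)\le C(\log N)^C\big(N^{-\gamma}+e_l\big).
\]
Under {\rm(T$_\alpha$)} there is $c>0$ such that every forward system with $N$ particles has
$\MSE_1(\hat\pi)\ge cN^{-\alpha/(\alpha+d)}$.
\end{theorem}

Thus, when $\alpha>1$, an infinite horizon costs at most a logarithmic factor more than a single step. Unbounded losses need more moments.

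\begin{theorem}\label{thm:mom}
Let $p>0$. If $\sM_{p+1}<\infty$, then $\E\int|x-Y_n|^p\pi^N_n(dx)$ is bounded uniformly in $n$ and in all sufficiently large $N$ and $l$. If $\sM_{p+1}=\infty$, then every forward system has $n^{-1}\sum_{k\le n}\E d_k^p\to\infty$.
\end{theorem}

The failure in Theorem \ref{thm:main}(b) takes a long time to appear. The last result says how long.

\begin{theorem}\label{thm:life}
Assume {\rm(T$_\alpha$)} with $0<\alpha<1$. Let $N\to\infty$, with $l=l_N\to\infty$ and $n=n_N$. Then $n^{-1}\sum_{k\le n}\MSE_k(\pi^N)$ tends to $0$ if $(\log n)/N\to0$, and has lower limit at least $1/2$ if $(\log n)/N\to\infty$.
\end{theorem}

Table \ref{tab} collects the cases. The upper bounds concern the standard filter with resampling at every step, and the powers of the logarithm are not optimized.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|}\hline
Large jumps & $\sup_n\MSE_n$, up to logarithms & Mean square tracking error\\\hline\hline
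(E) & $\mathcal O(N^{-1})$ & bounded\\\hline
$\alpha>3$ & $N^{-\alpha/(\alpha+d)}$ & bounded\\\hline
$1<\alpha\le3$ & $N^{-\alpha/(\alpha+d)}$ & unbounded\\\hline
$\alpha\le1$ & at least $1/2$ & unbounded\\\hline
\end{tabular}
\caption{The standard particle filter over an infinite horizon, for $l=\infty$ and large $N$.}\label{tab}
\end{table}

\section{Examples}\label{sec:ex}

\subsection{Truncated Stable Noise}

Take $d=1$, $\Sigma=b=0$ and $\nu(dz)=|z|^{-1-\phi}\one_{\{|z|\le1\}}dz$, with $a$ as in Assumption \ref{ass}. Condition (E) holds. With $q=2$ we have $e_l\le Ch_l^\beta$, where $\beta=(2-\phi)/\phi$ \cite[Section 4]{JLO}. By Theorem \ref{thm:rate}, an MSE of $\epsilon^2$ is maintained at \emph{all} times for an expected cost per observation of $\epsilon^{-2-2/\beta}$, up to logarithms.

\subsection{Stable Noise}

An isotropic $\alpha$-stable process satisfies Assumption \ref{ass}(ii) and (T$_\alpha$). As $\alpha\downarrow1$, the time-uniform exponent tends to $1/(d+1)$. For the Cauchy process, however, no number of particles gives time-uniform accuracy.

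\subsection{Square Integrable Noise}

Under (T$_\alpha$) with $\alpha>2$, the noise meets the moment assumption of \cite{JLO}. Yet a multilevel particle filter needs at least $c\,\epsilon^{-2(1+d/\alpha)}$ particles to reach MSE $\epsilon^2$, so the canonical cost $\epsilon^{-2}$ is out of reach. This does not contradict the theorem of \cite{JLO}, which fixes the data and assumes likelihoods bounded below.

If $2<\alpha\le3$, the mean square distance from the signal to the \emph{nearest} particle is unbounded in time. The raw observation $Z_n$, by comparison, has mean square error $d\sigma^2$.

\appendix
\section{Proofs of the Theoretical Results}

Constants $c,C>0$ may change from line to line. They do not depend on $N$, $l$, the time or the starting point. Balls are closed.

Let $S$ be the sum of the norms of the large jumps of $X$ in $[0,1]$, and let $\tau(r)=e^{-r}+\bP(S>r)$. A nonnegative random variable is \emph{$\tau$-bounded} if its tail is at most $C\tau(r/C)$ for all $r>0$. The same term is used for conditional tails. Constants, norms of Gaussian vectors, and sums of a fixed number of $\tau$-bounded variables are $\tau$-bounded.

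We let $V$ have tail $\min\{1,C\tau(r/C)\}$, with $C$ so large that $V$ stochastically dominates each $\tau$-bounded variable below. Since $S$ is compound Poisson, $\E V^p<\infty$ whenever $\sM_p<\infty$. Likewise $V$ has an exponential moment under (E), and $\bP(V>r)\le Cr^{-\alpha}$ under (T$_\alpha$).

For finite measures, put $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ and $\|\mu-\mu'\|=\int|d\mu-d\mu'|$. The metric $H$ does not increase under Markov kernels. Its square is jointly convex, and is subadditive over sums of measures and over products of probability measures. For probability measures, $H^2\le\|\mu-\mu'\|\le2H$. If $\mu,\mu'$ are laws of a pair, with first marginals $\mu_1,\mu_1'$, then
\begin{equation}\label{eq:cond}
\int H^2\big(\mu(\cdot|u),\mu'(\cdot|u)\big)\mu_1(du)\le4H^2(\mu,\mu').
\end{equation}
Indeed, the left side is $H^2(\mu,\mu_1\otimes\mu'(\cdot|\cdot))$, and one applies the triangle inequality through $\mu'$.

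\subsection{The Transition Kernel}

For every $l\le\infty$, the process started at $x$ can be written as
\[
Y^l_t=x+I_t+\sum_{s\le t}A_s\Delta X_s\one_{\{|\Delta X_s|>1\}} .
\]
Here $A$ is predictable with values in the range of $a$, and $I$ is the integral of $A$ against the driving process without its large jumps. That integrator has bounded jumps and is independent of the large jumps. The exponential martingale inequality therefore gives
\begin{equation}\label{eq:I}
\bP\Big(\sup_{t\le1}|I_t|>r\,\Big|\,\text{large jumps}\Big)\le Ce^{-r/C}.
\end{equation}
The same holds for increments of $I$ after a stopping time, given the past.

\begin{lem}\label{lem:Q}
\begin{itemize}
\item[\rm(i)] $\sup_{t\le1}|Y_t^l-x|$ is $\tau$-bounded.
\item[\rm(ii)] For $0<\varepsilon<1/3$ there is a function $0\le k_\varepsilon\le C\log^C(1/\varepsilon)$ such that
\[
Q(x,\cdot)-\int_0^1\!\!\int k_\varepsilon(x;t,u)P_{1-t}(u,\cdot)\,du\,dt
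\]
is a nonnegative measure of mass at most $\varepsilon$, and $\iint_{|u-x|>r}k_\varepsilon\,du\,dt\le\bP(V>r)$. If $\sM_q<\infty$, then
\[
H^2\big(Q(x,\cdot),Q(x',\cdot)\big)\le2\varepsilon+C\log^C(1/\varepsilon)\,(|x-x'|^q\wedge1).
\]
\item[\rm(iii)] For $0<\varepsilon<1$ there is a kernel $Q_\varepsilon\le Q$ of mass at least $1-\varepsilon$ with the following property. For each $R$ there is $M\ge1$ such that $Q_\varepsilon(x,\cdot)\le MQ(x',\cdot)$ whenever $|x-x'|\le R$.
\item[\rm(iv)] For each $s>0$ there is $\varpi(s)>0$ such that $Q^l(x,B(x+w,s/2))\ge\varpi(s)$ for all $x$, all $|w|\le s$ and all $l\ge l_0(s)$.
\item[\rm(v)] Under {\rm(T$_\alpha$)} there are $R_1,R_2$ such that $Q^l(x,B(u,R_1))\ge c|u-x|^{-d-\alpha}$ for $|u-x|\ge R_2$ and all $l$. For large $s$, {\rm(iv)} then holds for all $l$ with $\varpi(s)=c_1s^{-\alpha}$, where $c_1>0$.
\end{itemize}
\end{lem}

\begin{proof}
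(i) This follows from \eqref{eq:I} and $|A|\le\Lambda$.

(ii) Fix a symmetric probability density $\psi$ supported in the unit ball, with Lipschitz square root, and let $\psi_r=r^{-d}\psi(\cdot/r)$. For $r\le r_0$ we have $\nu(dz)\ge\lambda\psi_r(z)dz$ with $\lambda=cr^{-\phi}$. Take the largest $r\le r_0$ with $\lambda\ge\log(1/\varepsilon)$. Split $X$ into a compound Poisson process of \emph{marked} jumps, with intensity $\lambda\psi_r$, and an independent remainder $X^\circ$. Let $Y^\circ$ be the solution driven by $X^\circ$. The time of the first marked jump and the position just after it have joint density
\[
k_\varepsilon(x;t,u)=\lambda e^{-\lambda t}\,\E\,\psi^{Y^\circ_t}(u),\qquad
\psi^y(u)=\frac{\psi_r(a(y)^{-1}(u-y))}{|\det a(y)|}.
\]
The strong Markov property gives the decomposition, with a remainder of mass $e^{-\lambda}$. The tail bound follows from (i).

For $|y-y'|\le1$, the functions $\sqrt{\psi^y}$ and $\sqrt{\psi^{y'}}$ differ by at most $Cr^{-1-d/2}|y-y'|$, on a set of volume at most $Cr^d$. Hence $H^2(\psi^y,\psi^{y'})\le Cr^{-2}|y-y'|^q$ for all $y,y'$.

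Now drive two solutions, from $x$ and $x'$, by the same $X^\circ$. Given the large jumps $z_i$ in $[0,1]$, Gronwall's inequality bounds their mean square distance at any time $t\le1$ by $C|x-x'|^2\prod_i(1+C|z_i|)^2$. By Jensen's inequality and $\sM_q<\infty$, the $q$th moment of their distance is at most $C|x-x'|^q$. Joint convexity and $H^2\le2$ now give the last claim.

(iii) Mark instead jumps with intensity $c_0\one_{B(0,r_0)}$, and put $r_1=r_0/(2\Lambda)$. We first show that for all $R,\delta,t_0>0$,
\begin{equation}\label{eq:supp}
\inf\big\{P_t(x,B(x+w,\delta)):x\in\R^d,\ |w|\le R,\ t_0\le t\le1\big\}>0 .
\end{equation}
Let $|w|\le r_1$ and let $\delta'>0$ be small. With probability at least $c(\delta')t$ there is exactly one marked jump in $[0,t]$, and it lies within $\delta'$ of $a(x)^{-1}w$. If $t\le t_1(\delta')$, then, given the marked jumps, the integral of $a(Y_-)$ against the remainder stays in $B(0,\delta')$ with probability at least $1/2$. On these events $|Y_t-x-w|\le C\delta'$. Chaining a fixed large number of such steps along the segment from $x$ to $x+w$ proves \eqref{eq:supp}.

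Let $\mathcal N_t$ count the marked jumps, and fix $t_0,R'>0$. By \eqref{eq:supp} there is an integer $j$ such that
\[
\bP_{x'}(|Y_t-u|\le r_1,\ \mathcal N_t<j)\ge c\qquad\text{for }t\in[t_0,1],\ |u-x'|\le R'.
\]
Apply the strong Markov property at each of the first $j$ marked jumps, and then the compensation formula. For $f\ge0$ this gives
\begin{align*}
j\,Qf(x')&\ge c_0\int_0^1\E_{x'}\Big[\one_{\{\mathcal N_t<j\}}\int_{|z|\le r_0}P_{1-t}f(Y_t+a(Y_t)z)\,dz\Big]dt\\
&\ge c\int_{t_0}^1\int_{B(x',R')}P_{1-t}f(u)\,du\,dt .
\end{align*}
Define $Q_\varepsilon$ by restricting the integral in (ii), with $k_{\varepsilon/3}$, to $t\ge t_0$ and $|u-x|\le R''$. Its mass is at least $1-\varepsilon$ for small $t_0$ and large $R''$. Since $k_{\varepsilon/3}$ is bounded, taking $R'=R+R''$ proves (iii).

(iv) Combine \eqref{eq:supp} with the uniform convergence in probability of $Y^l_1$ to $Y_1$.

(v) Condition on there being exactly one large jump $J$ in $[0,1]$, at time $t$. Then $J$ is independent of $(I_t,A_t)$. For a large constant $R$, we have $|I_t|\le R$ with probability at least $1/2$. On this event, $x+I_t+A_tJ\in B(u,1)$ with conditional probability at least $c|u-x|^{-d-\alpha}$, provided $|u-x|$ is large. Finally $|I_1-I_t|\le R$ with conditional probability at least $1/2$. Take $R_1=R+1$.

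For large $s$, the ball $B(x+w,s/2)$ contains at least $cs^d$ disjoint balls of radius $R_1$ whose centres are at distance between $R_2$ and $2s$ from $x$. This gives the last claim.
\end{proof}

\subsection{The Error over a Finite Horizon}

Fix $f\in\mathcal A$. No constant below depends on $f$. Let $K(y,\cdot)$ be the law of three independent variables: an observation $y+\sigma W$, a Bernoulli variable with mean $1/2+f(y)/4$, and a draw from $Q(y,\cdot)$. Put
\[
\Delta_k=H(\eta^N_kK,\eta_kK),\qquad \cF_k=\sigma(Z_1,\dots,Z_{k-1},\xi_1,\dots,\xi_k).
\]
Given $\cF_k$, the law of $Y_k$ is $\eta_k$. Applying \eqref{eq:cond} to the first two components of $K$ gives
\begin{equation}\label{eq:mse}
\E|\pi^N_k(f)-\pi_k(f)|^2\le64\,\E\Delta_k^2 .
\end{equation}

We next define a one-step error. For a probability measure $\eta$, draw $Y\sim\eta$ and put $Z=Y+\sigma W$. Given $Z$, let $\tilde\eta$ be the empirical measure of $N$ independent draws from $\Psi_Z(\eta)Q^l$. Set
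\[
\rho=\sup_{\eta,f}\E H^2\big(\tilde\eta K,\Psi_Z(\eta)QK\big).
\]

\begin{lem}\label{lem:rho}
If $\sM_q<\infty$ for some $q>0$, then $\rho\to0$ as $\min(N,l)\to\infty$. Under the assumptions of Theorem \ref{thm:rate}, $\rho\le C(\log N)^C(N^{-\gamma}+e_l)$ for large $N$.
\end{lem}

\begin{proof}
Let $\mu=\Psi_Z(\eta)Q^l$. The bound of Lemma \ref{lem:Q}(ii) also holds with $K$ in place of $Q$, by subadditivity over products. Joint convexity along the coupling of $Y_1^l$ and $Y_1$ then gives
\[
H^2(\mu K,\Psi_Z(\eta)QK)\le2\varepsilon+C\log^C(1/\varepsilon)\,e_l .
\]

For the sampling error, let $w=(z,\iota,t,u)$ with $\iota\in\{0,1\}$. Let $k(y;w)$ be the product of $g(z-y)$, the Bernoulli weight of $\iota$, and $k_\varepsilon(y;t,u)$. Up to a remainder of mass $\varepsilon$, the kernel $K$ is $k$ followed by a Markov kernel that does not depend on $y$. Since $(\sqrt x-\sqrt y)^2\le\min\{x+y,(x-y)^2/y\}$,
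\[
\E[H^2(\tilde\eta K,\mu K)\mid Z]\le2\varepsilon+\int\min\Big\{2\mu k(w),\frac{\|k\|_\infty}N\Big\}dw .
\]
For $r\ge2$, the region where $(1+|z-Z|)(1+|u-z|)\le r$ has volume at most $Cr^d\log r$. Use the second term of the minimum there and the first term elsewhere.

A draw from $\Psi_Z(\eta)$ has, jointly with $Z$, the law of $(Y,Z)$. By Lemma \ref{lem:Q}(i) and (ii), the expected mass of $\mu k$ outside the region is therefore at most $\bP(\Pi>r)$, where
\[
\Pi=(1+\sigma|W|)(1+\sigma|W'|)^2(1+V)(1+V')
\]
and $W,W',V,V'$ are independent, a prime denoting a copy. Altogether,
\[
\rho\le C\Big[\varepsilon+\log^C(1/\varepsilon)\Big(e_l+\frac{r^d\log r}N\Big)+\bP(\Pi>r)\Big].
\]
This proves the first claim.

For the rates take $\varepsilon=1/N$. Under (E), the choice $r=(C\log N)^5$ gives $\bP(\Pi>r)\le C/N$. Under (T$_\alpha$), Markov's inequality with exponent $\alpha-1/\log r$ gives $\bP(\Pi>r)\le Cr^{-\alpha}\log^2r$, and we take $r=N^{1/(\alpha+d)}$.
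\end{proof}

\begin{lem}\label{lem:hybrid}
Start the signal from any law $\eta_1$ and the particle filter from any probability measure $\eta^N_1$. Then $\E\Delta_n^2\le4\big(\Delta_1+(n-1)\sqrt\rho\big)^2$.
\end{lem}

\begin{proof}
For $0\le j\le n$, modify the experiment as follows. At each time $k\le j$, before $Z_k$ is generated, replace $Y_k$ by a fresh draw from $\eta^N_k$. Let $\mathsf P_j$ be the resulting law of the record
\[
(Z_1,\dots,Z_{n-1},\ \eta^N_2,\dots,\eta^N_n,\ \Upsilon),\qquad \Upsilon\sim K(Y_n,\cdot).
\]

Let $j\ge2$. The variables $Z_1,\dots,Z_{j-1},\eta^N_2,\dots,\eta^N_j$ have the same law in experiments $j-1$ and $j$. Given them, $Y_j$ has law $\Psi_{Z_{j-1}}(\eta^N_{j-1})Q$ in the first experiment and $\eta^N_j$ in the second. In both, the rest of the record is obtained from these variables and a draw from $K(Y_j,\cdot)$ by the same Markov kernel. Hence
\[
H^2(\mathsf P_{j-1},\mathsf P_j)\le\E H^2\big(\eta^N_jK,\Psi_{Z_{j-1}}(\eta^N_{j-1})QK\big)\le\rho .
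\]
The last inequality holds because, in these experiments, $Z_{j-1}$ is an observation of a draw from $\eta^N_{j-1}$. In the same way $H(\mathsf P_0,\mathsf P_1)\le\Delta_1$.

Given the rest of the record, $\Upsilon$ has law $\eta_nK$ under $\mathsf P_0$ and $\eta^N_nK$ under $\mathsf P_n$. The triangle inequality and \eqref{eq:cond} finish the proof.
\end{proof}

The pair $(\eta_k,\eta^N_k)$ is a Markov chain with respect to $(\cF_k)$, so the lemma also applies from any stopping time. For the filter of Section \ref{sec:pf} we have $\E\Delta_1^2\le\rho$, and hence
\begin{equation}\label{eq:short}
\E\Delta_n^2\le8n^2\rho .
\end{equation}

\subsection{Forgetting and Recovery}

\begin{lem}\label{lem:forget}
Let $\eta,\eta'$ be any two laws for $Y_1$. Let $L,L'$ be the corresponding densities of $(Z_1,\dots,Z_m)$, and $\eta_{m+1},\eta'_{m+1}$ the corresponding predictors. Then
\[
\int(L\wedge L')(z)\,\|\eta_{m+1}-\eta'_{m+1}\|\,dz\le Ce^{-cm},
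\]
with $c,C$ independent of $\eta,\eta'$.
\end{lem}

\begin{proof}
Let $\varepsilon=1/16$, and choose $R$ with $\bP(\sigma|W_1|>R/2)\le\varepsilon$. Take $Q_\varepsilon$ and $M$ from Lemma \ref{lem:Q}(iii), and put $\theta=1/(2M^2)$. For $|x-x'|\le R$,
\[
Q(x,dy)Q(x',dy')\ge\theta\big[Q_\varepsilon(x,dy)Q_\varepsilon(x',dy')+Q_\varepsilon(x',dy)Q_\varepsilon(x,dy')\big].
\]
The right side is symmetric in $(y,y')$, so it integrates antisymmetric functions to zero. For bounded antisymmetric $F$ it follows that
\[
|(Q\otimes Q)F|(x,x')\le\big(Q\otimes Q-\theta\one_{\{|x-x'|\le R\}}Q_\varepsilon\otimes Q_\varepsilon\big)|F|(x,x').
\]

Label each transition of the signal according to the splitting $Q=Q_\varepsilon+(Q-Q_\varepsilon)$. Call $k\le m$ \emph{good} for a labelled path if $|y_k-z_k|\le R/2$ and the transition from $k$ to $k+1$ uses $Q_\varepsilon$. The map
\[
F\mapsto g(z_k-x)g(z_k-x')(Q\otimes Q)F(x,x')
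\]
preserves antisymmetry. Iterate the last inequality backwards from $F(y,y')=h(y)-h(y')$ with $|h|\le1$, integrate against $\eta\otimes\eta'$, and divide by $L(z)L'(z)$. This gives
\[
\|\eta_{m+1}-\eta'_{m+1}\|\le2\,\E_z(1-\theta)^{n_*}.
\]
Here $\E_z$ refers to two independent labelled paths drawn from the two posteriors given $z$, and $n_*$ counts the indices that are good for both.

If each path has at most $m/4$ bad indices, then $n_*\ge m/2$. It remains to bound the contribution of paths with more bad indices. For the first path use $L\wedge L'\le L$, and for the second use $L\wedge L'\le L'$. Integrating over $z$ then restores the joint law of signal and observations. Under that law the number of bad indices is dominated by a binomial variable with parameters $m$ and $1/8$. It exceeds $m/4$ with probability at most $e^{-cm}$.
\end{proof}

We measure the overlap of the particles with the predictor by
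\[
O_t=\iint e^{-|x-x'|^2/4\sigma^2}\eta_t(dx)\eta^N_t(dx').
\]

\begin{lem}\label{lem:reduce}
Let $\kappa>0$, $m\ge1$ and $T\ge2m^2$. For $n\ge T$, let $\mathcal L_n$ be the event that fewer than $2m^2$ times $t\in(n-T,n]$ have $O_t\ge\kappa$. For $n<T$, let $\mathcal L_n=\emptyset$. Then, with $c,C$ depending on $\kappa$,
\[
\E\Delta_n^2\le C\big(T^2\rho+e^{-cm}\big)+2\bP(\mathcal L_n).
\]
\end{lem}

\begin{proof}
By \eqref{eq:short} we may assume $n\ge T$. We claim that there is $\kappa'>0$ such that, with $\delta=C(m^2\rho+e^{-cm})$,
\begin{equation}\label{eq:recover}
\bP(\Delta^2_{t+m}\le\delta\mid\cF_t)\ge\kappa'\qquad\text{on }\{O_t\ge\kappa\}.
\end{equation}
Shift time so that $t=1$, and apply Lemma \ref{lem:forget} to $\eta=\eta_1$ and $\eta'=\eta^N_1$. For some $R=R(\kappa)$, the pairs with $|x-x'|\le R$ have $\eta\otimes\eta'$-measure at least $\kappa/2$. For each such pair, the minimum of the laws of $(Z_1,Y_2)$ started from $x$ and $x'$ has mass at least $c$, by Lemma \ref{lem:Q}(iii). Therefore $\int L\wedge L'\ge2\kappa'$ for some $\kappa'>0$ that does not depend on $m$.

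Consider the sub-probability measure that draws the data from $L\wedge L'$ and then runs the particle filter. It is dominated both by the true law and by the law in which the signal starts from $\eta'$. We have
\[
\Delta_{m+1}^2\le2H^2(\eta^N_{m+1}K,\eta'_{m+1}K)+2\|\eta'_{m+1}-\eta_{m+1}\| .
\]
The integral of the first term is at most $8m^2\rho$, by Lemma \ref{lem:hybrid} with both initial measures equal to $\eta'$. The integral of the second is at most $Ce^{-cm}$. By Markov's inequality, $\{\Delta^2_{m+1}>\delta\}$ has mass at most $\kappa'$. Its complement has mass at least $\kappa'$, which proves \eqref{eq:recover}.

Let $t_1$ be the first $t>n-T$ with $O_t\ge\kappa$, and let $t_{j+1}$ be the first $t\ge t_j+m$ with $O_t\ge\kappa$. Outside $\mathcal L_n$ we have $t_m+m\le n$. By \eqref{eq:recover}, some $t\in(n-T,n]$ has $\Delta_t^2\le\delta$, except with probability $(1-\kappa')^m+\bP(\mathcal L_n)$. From the first such time, Lemma \ref{lem:hybrid} bounds the conditional mean of $\Delta_n^2$ by $8\delta+8T^2\rho$. On the exceptional event use $\Delta_n^2\le2$.
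\end{proof}

\subsection{The Distance from the Particles to the Signal}

Let $\cG_t$ be generated by the signal, the observations and the algorithm up to time $t$. Define $U_t\ge0$ and $D_t$ by
\[
e^{-U_t^2/2\sigma^2}=\frac1N\sum_{i=1}^Ne^{-|\xi^i_t-Z_t|^2/2\sigma^2},\qquad
D_t=U_t+\sigma|W_t|+2\sigma,\qquad D_0=0 .
\]
Three facts follow from the definition. First,
\begin{equation}\label{eq:cloud}
\pi^N_t\big(\{x:|x-Y_t|>D_t+r\}\big)\le e^{-2-r^2/2\sigma^2},\qquad r\ge0 .
\end{equation}
Second, if a fraction $\theta$ of the particles lies within $r$ of $Z_t$, then
\begin{equation}\label{eq:frac}
U_t^2\le r^2+2\sigma^2\log(1/\theta).
\end{equation}
Third, a Gaussian integration gives $\E[e^{-U_t^2/2\sigma^2}\mid\cF_t]=2^{-d/2}O_t$. Hence
\begin{equation}\label{eq:near}
\bP(U_t\le R\mid\cF_t)\le\kappa e^{R^2/2\sigma^2}\qquad\text{on }\{O_t<\kappa\}.
\end{equation}

\begin{lem}\label{lem:drift}
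Let $N\ge2$, and let $u,s>0$ be $\cG_t$-measurable. Suppose that Lemma \ref{lem:Q}(iv) holds for $s$ at level $l$, and that
\[
u\ge\max(D_t,s),\qquad us\ge8\sigma^2\log(4/\varpi(s)),\qquad N\varpi(s)\ge16\log N .
\]
Then $(D_{t+1}-u+s/4)_+$ is $\tau$-bounded given $\cG_t$, with a constant independent of $u$ and $s$.
\end{lem}

\begin{proof}
By \eqref{eq:cloud}, a parent lies in $B(Y_t,u)$ with probability at least $1/2$. So the new particles lie in $B(Y_t,u-s/2)$ independently, each with probability at least $\varpi(s)/2$. Let $F$ be the event that fewer than $N\varpi(s)/4$ of them do. By Chernoff's bound, $\bP(F\mid\cG_t)\le e^{-N\varpi(s)/16}\le1/N$.

Put $\zeta=|Z_{t+1}-Y_t|$. Outside $F$, inequality \eqref{eq:frac} gives
\[
U_{t+1}\le u-\frac s2+\zeta+\frac{2\sigma^2\log(4/\varpi(s))}u\le u-\frac s4+\zeta .
\]
On $F$, apply \eqref{eq:frac} to the first particle alone. In both cases,
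\[
D_{t+1}-u+\frac s4\le2\sigma+\sigma|W_{t+1}|+\zeta+\big(|\xi^1_{t+1}-Y_t|-D_t\big)_++\one_F\,\sigma\sqrt{2\log N}+\one_F\,\frac s4 .
\]
The first four terms are $\tau$-bounded, by Lemma \ref{lem:Q}(i) and \eqref{eq:cloud}. The fifth has tail at most $e^{-r^2/2\sigma^2}$, because $\bP(F\mid\cG_t)\le1/N$. The sixth exceeds $r$ only if $r<s/4$, and then with probability at most $1/N\le\varpi(s)$. Taking $|w|=s$ in Lemma \ref{lem:Q}(iv) shows that $\varpi(s)$ is at most the probability of a move of length at least $s/2$. This is at most $C\tau(r/C)$.
\end{proof}

For a deterministic $s$, put $R_s=\max\{s,\,8\sigma^2s^{-1}\log(4/\varpi(s))\}$. Apply the lemma with $u=D_t\vee R_s$, and let $V_1,V_2,\dots$ be independent copies of $V$. The recursion $x\mapsto(x+V-s/4)_+$ is monotone. By induction on $t$ we obtain the stochastic domination
\begin{equation}\label{eq:queue}
(D_t-R_s)_+\ \le_{\rm st}\ \Xi_s:=\sup_{k\ge0}\sum_{i=1}^k(V_i-s/4),
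\end{equation}
provided $N\varpi(s)\ge16\log N$ and $l\ge l_0(s)$.

Under (T$_\alpha$), set $s_N=(c_1N/(16\log N))^{1/\alpha}$. There is a constant $R_0$ such that the lemma applies, for all $l$, whenever
\begin{equation}\label{eq:range}
R_0\le s\le s_N,\qquad u\ge\max(D_t,s).
\end{equation}
For such $s$ we have $R_s=s$.

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Fix $s>4\E V$, so that $\Xi_s<\infty$ almost surely. Let $\varepsilon>0$. By \eqref{eq:queue} and \eqref{eq:near}, we can choose $R$ and then $\kappa$ so that
\[
\bP(O_t<\kappa)\le\bP(D_t>R)+\kappa e^{R^2/2\sigma^2}\le\varepsilon
\]
for all $t$ and all large $N,l$. Take $T=4m^2$ in Lemma \ref{lem:reduce}. Markov's inequality gives
\begin{equation}\label{eq:markov}
\bP(\mathcal L_n)\le\frac2T\sum_{n-T<t\le n}\bP(O_t<\kappa),
\end{equation}
which is at most $2\varepsilon$. Since $\rho\to0$, the upper limit of $\sup_n\E\Delta_n^2$ is at most $Ce^{-cm}+4\varepsilon$. Let $m\to\infty$, then $\varepsilon\to0$, and use \eqref{eq:mse}.
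\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:mom}]
If $s>4\E V$ and $\E V^{p+1}<\infty$, then $\E\Xi_s^p<\infty$ by the theorem of Kiefer and Wolfowitz \cite{KW}. Combine this with \eqref{eq:queue} and \eqref{eq:cloud}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rate}]
We first find an increasing unbounded function $\cV_t\ge1$ of $D_t$, and a number $v_N\le N$, such that
\begin{equation}\label{eq:lyap}
\E[\cV_{t+1}\mid\cG_t]\le\tfrac34\cV_t+C\quad\text{on }\{\cV_t\le v_N\},\qquad
\sup_t\bP(\cV_t>v_N)\le\frac{C\log N}N .
\end{equation}

Under (E), choose $\theta>0$ and then $s$ with $e^{-\theta s/4}\E e^{\theta V}\le3/4$. Put $\cV_t=e^{\theta D_t}$ and $v_N=N$. Lemma \ref{lem:drift} with $u=D_t\vee R_s$ gives the drift inequality everywhere. Thus $\sup_t\E\cV_t\le C$, and the tail bound follows.

Under (T$_\alpha$), put $\cV_t=1+D_t$ and $v_N=1+s_N$. The drift inequality follows from \eqref{eq:range} with $u=s=D_t\vee R_0$. For the tail bound use \eqref{eq:queue} with $s=s_N$ and the maximal inequality for averages:
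\[
\bP(D_t>s_N)\le\bP\Big(\sup_k\frac1k\sum_{i\le k}(V_i-s_N/8)_+>s_N/8\Big)\le\frac{8\,\E(V-s_N/8)_+}{s_N}\le Cs_N^{-\alpha}.
\]
This proves \eqref{eq:lyap}.

Choose $R$ and $C'\ge1$ so that $\frac34\cV_t+C\le\gamma_t\cV_t$, where $\gamma_t=7/8$ if $D_t>R$ and $\gamma_t=C'$ otherwise. Over the window $(n-T,n]$, the process $\cV_t\prod_{n-T<j<t}\gamma_j^{-1}$, killed when $\cV$ exceeds $v_N$, is a supermartingale. So, for small $\varepsilon>0$, the probability that at most $2\varepsilon T$ times in the window have $D_t\le R$ is at most
\[
N(7/8)^T(8C'/7)^{2\varepsilon T}+\frac{CT\log N}N\le Ne^{-cT}+\frac{CT\log N}N .
\]

Note that $U_t\le D_t$ and that $U_t$ is $\cF_{t+1}$-measurable. By \eqref{eq:near}, the number of times in the window with $U_t\le R$ and $O_t<\kappa$ is dominated by a binomial variable with parameters $T$ and $\kappa e^{R^2/2\sigma^2}$. For a small fixed $\kappa$, it exceeds $\varepsilon T$ with probability at most $e^{-T}$.

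Take $m=\lceil C\log N\rceil$ and $T=\lceil2m^2/\varepsilon\rceil$. Then $\bP(\mathcal L_n)\le C(\log N)^3/N$. Lemmas \ref{lem:reduce} and \ref{lem:rho}, with \eqref{eq:mse}, give the result.
\end{proof}

\begin{proof}[Proof of the first claim of Theorem \ref{thm:life}]
Let $N$ be large. We show that when $u=D_t\ge R_0$,
\begin{equation}\label{eq:chase}
D_{t+1}\le u-\tfrac u4\one_E+\zeta,\qquad\bP(E\mid\cG_t)\ge c\min(1,Nu^{-\alpha}),
\end{equation}
for some event $E$ and some $\zeta$ that is $\tau$-bounded given $\cG_t$.

If $u\le s_N$, this is Lemma \ref{lem:drift} with $s=u$ and $E$ the whole space. If $u>s_N$, let $E$ be the event that some new particle lands in $B(Y_t,u/2)$. Each does so with probability at least $c_1u^{-\alpha}/2$. On $E$ use \eqref{eq:frac} and $\sigma\sqrt{2\log N}\le u/4$. Outside $E$ use Lemma \ref{lem:drift} with $s=R_0$. That lemma also gives $D_{t+1}\le R_0+\zeta$ when $D_t<R_0$.

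Apply to \eqref{eq:chase} the increasing subadditive functions $\Phi_1(u)=u^{\alpha/2}$ and $\Phi_2(u)=\min\{u^\alpha,(nN)^2\}$. Since $\bP(V>r)\le Cr^{-\alpha}$,
\begin{align*}
\E[\Phi_1(D_{t+1})\mid\cG_t]-\Phi_1(D_t)&\le C-cD_t^{\alpha/2}\one_{\{R_0\le D_t\le N^{1/\alpha}\}},\\
\E[\Phi_2(D_{t+1})\mid\cG_t]-\Phi_2(D_t)&\le C\log(nN)-cN\one_{\{N\le D_t^\alpha\le(nN)^2\}} .
\end{align*}
The first line gives $\E D_t^{\alpha/2}\le Ct$, so $\bP(D_t^\alpha>(nN)^2)\le C/N$ for $t\le n$. Summing both lines over $t$, we get, for $R\ge R_0$,
\[
\frac1n\sum_{t\le n}\bP(D_t>R)\le C\Big(R^{-\alpha/2}+\frac{\log(nN)}N\Big).
\]
Now repeat the proof of Theorem \ref{thm:main}(a), averaging \eqref{eq:markov} over time.
\end{proof}

\subsection{Lower Bounds}

We now consider any forward system. About the moves of its particles, only Lemma \ref{lem:Q}(i) is used. Put
\[
\fm(x)=1+\int_{|z|>1}(|z|\wedge x)\,\nu(dz).
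\]
Then $\E[V\wedge x]\le C\fm(x)$. Both $\fm(x)$ and $x/\fm(x)$ are nondecreasing, and the latter tends to infinity.

\begin{lem}\label{lem:exc}
Let $p\ge0$ and $R\ge1$. Let $[u_j,v_j]$, $1\le j\le j_*$, be intervals with $u_{j+1}>16\Lambda^2v_j$, where $j_*>N$. Suppose that $u_1\ge CR$, that $u_1/\fm(u_1)\ge CN$, and that
\[
\int_{u_j\le|z|\le v_j}\frac{|z|^{p+1}}{\fm(|z|)}\,\nu(dz)\ge M\qquad\text{for all }j .
\]
Then, with the convention $d_k^0=1$,
\[
\frac{cM(j_*-N)}N\sum_{t=1}^n\bP(d_t\le R)\le\sum_{1\le k\le n+v_{j_*}}\E d_k^p .
\]
The constants $c,C$ do not depend on $N$, $R$, $M$ or the intervals.
\end{lem}

\begin{proof}
Condition on $\cG_t$. The intervals $[u_j/(4\Lambda),4\Lambda v_j]$ are disjoint. So at least $j_*-N$ of them contain none of the distances $|\xi^i_t-Y_t|$. Call these indices \emph{free}.

Suppose that the noise driving the signal has exactly one large jump $J$ in $(t,t+1]$, with $|J|\in[u_j,v_j]$ for a free $j$. By \eqref{eq:I}, with conditional probability at least $1/2$,
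\[
|J|/(2\Lambda)\le|Y_{t+1}-Y_t|\le2\Lambda|J| .
\]
Since $j$ is free, every particle of time $t$ is then at distance at least $2x$ from $Y_{t+1}$, where $x=|J|/(8\Lambda)>R$.

Let $\Gamma$ be the total length of all particle moves in steps $t+1,\dots,t+k$ and all signal moves in steps $t+2,\dots,t+k$. Conditionally on the above,
\[
\bP(\Gamma\ge x)\le\frac{\E[\Gamma\wedge x]}x\le\frac{C(N+1)k\,\fm(x)}x\le\frac12
\qquad\text{for }k=\Big\lfloor\frac{c|J|}{N\fm(|J|)}\Big\rfloor .
\]
Here $1\le k\le v_{j_*}$. If $\Gamma<x$, then $d_{t+1},\dots,d_{t+k}\ge x$, whichever parents are selected. Integrating over $J$ gives
\[
\E\Big[\sum_{1\le k\le v_{j_*}}d_{t+k}^p\one_{\{d_{t+1},\dots,d_{t+k}>R\}}\,\Big|\,\cG_t\Big]\ge\frac{cM(j_*-N)}N .
\]
Multiply by $\one_{\{d_t\le R\}}$ and sum over $t\le n$. Each later time is counted at most once, namely from the last preceding $t$ with $d_t\le R$.
\end{proof}

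\begin{proof}[Proof of Theorem \ref{thm:main}(b) and of the lower bound in Theorem \ref{thm:mom}]
Let $p\ge0$ and $\sM_{p+1}=\infty$. We claim that
\[
\int_{|z|>1}\frac{|z|^{p+1}}{\fm(|z|)}\,\nu(dz)=\infty .
\]
This is clear if $\fm$ is bounded. Suppose that $\fm$ is unbounded and the integral is finite. As $x\to\infty$, the functions $(|z|\wedge x)/\fm(x)$ tend to zero and are dominated by $|z|/\fm(|z|)$. Their integrals $1-1/\fm(x)$ would then tend to zero, which is false. This proves the claim.

Hence Lemma \ref{lem:exc} applies with $j_*=N+1$ and arbitrarily large $M$. For $p=0$ it gives $n^{-1}\sum_{t\le n}\bP(d_t\le R)\to0$.

For $p>0$, suppose that $n^{-1}\sum_{k\le n}\E d_k^p\le B$ along a subsequence, with $B\ge1$. Take $R^p=4B$. By Markov's inequality, $\sum_{t\le n-v_{j_*}}\bP(d_t\le R)\ge n/2$ for large $n$ in the subsequence. The lemma then gives $cM/N\le2B$, which is false for large $M$.

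It remains to bound the MSE. Let $\chi_u(y)=e^{i\langle u,y\rangle}$, with $u$ uniform on $B(0,\varrho)$ and $\varrho\le1$. The real and imaginary parts of $\chi_u$ belong to $\mathcal A$. Let $\omega$ be the characteristic function of $u$, which vanishes at infinity. We have
\[
\E|\pi_k(\chi_u)|^2\ge\big|\E[\pi_k(\chi_u)\chi_u(-Z_k)]\big|^2=|\E\chi_u(Y_k-Z_k)|^2=e^{-\sigma^2|u|^2}.
\]
Given the observations and the algorithm up to time $k$, the law of $Y_k$ is $\pi_k$. So the average over $u$ of $\E[\hat\pi_k(\chi_u)\overline{\pi_k(\chi_u)}]$ equals $\E\int\omega(x-Y_k)\hat\pi_k(dx)$. Expanding the square yields
\begin{equation}\label{eq:fourier}
2\,\MSE_k(\hat\pi)\ge e^{-\sigma^2\varrho^2}-2\bar w\,\E\sup_{|x|\ge d_k}|\omega(x)| .
\end{equation}
When $\sM_1=\infty$, the time average of the last term tends to zero. Finally let $\varrho\to0$.
\end{proof}

\begin{proof}[Proof of the second claim of Theorem \ref{thm:life}]
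Here $\fm(x)\le Cx^{1-\alpha}$ for $x\ge1$. Fix $R$, and apply Lemma \ref{lem:exc} with $p=0$ and
\[
u_1=C(R+N^{1/\alpha}),\qquad v_j=2u_j,\qquad u_{j+1}=64\Lambda^2u_j,\qquad j_*=\lfloor c\log n\rfloor .
\]
The constant $M$ can be taken independent of $N$ and $n$. Since $(\log n)/N\to\infty$, we have $v_{j_*}\le n$ and $j_*\ge2N$ for large $N$. Thus $n^{-1}\sum_{t\le n}\bP(d_t\le R)\le CN/\log n\to0$. Conclude by \eqref{eq:fourier} with $\bar w=1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rate}]
Let $r=C_1N^{1/(\alpha+d)}$, with $C_1$ large. Choose at least $cr^d$ points $x_j$ with $r\le|x_j-y_0|\le2r$ and mutual distances at least $2R_1+3$. Let $\varphi_j\ge0$ in $\mathcal A$ equal $1$ on $B(x_j,R_1)$ and vanish outside $B(x_j,R_1+1)$. Call $j$ \emph{empty} if the latter ball contains no particle at time $1$. This event is independent of $(Y_1,Z_1)$.

The expected number of non-empty indices is at most $N\bP(V>r/2)\le CNr^{-\alpha}$. For large $C_1$, this is at most half of all indices.

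For any signs, $\sum_j\pm\varphi_j$ belongs to $\mathcal A$. Averaging over independent uniform signs gives
\[
\MSE_1(\hat\pi)\ge\E\sum_{j\text{ empty}}\pi_1(\varphi_j)^2\ge c\,\E\Theta^2,\qquad
\Theta=\sum_{j\text{ empty}}\pi_1(\varphi_j)\one_{\{|Z_1-x_j|\le R_1+\sigma\}} .
\]
The second inequality holds because $\Theta$ has a bounded number of nonzero terms. By Lemma \ref{lem:Q}(v),
\[
\E\Theta\ge\sum_j\bP(j\text{ empty})\,\bP\big(Y_1\in B(x_j,R_1),\,|W_1|\le1\big)\ge cr^{-\alpha}.
\]
Also $\Theta=0$ unless $|Z_1-y_0|\ge r/2$, an event of probability at most $Cr^{-\alpha}$. The Cauchy--Schwarz inequality gives $\E\Theta^2\ge cr^{-\alpha}$, which is the stated bound.
\end{proof}

\end{document}
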